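\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\H{\mathcal H}
\def\X{\mathcal X}
\def\P{\mathcal P}
\def\N{\mathcal N}
\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\Tr{\operatorname{Tr}}
\allowdisplaybreaks

\begin{document}

\title{\bf The Limits of Bias Correction and Unlabeled Data in Least Squares Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unlabeled data are a standard remedy in kernel regression when the target lies outside the reproducing kernel Hilbert space. Guo, Shi and Wu showed that the bias corrected regularization kernel network, run on labels padded with zeros, reaches the minimax rate with high confidence if the regularity $r<\frac12$ and the capacity $\beta$ satisfy $r+\beta\ge\frac12$. We prove that this condition is necessary, and that it is necessary for every procedure that reads the data only through the padded least squares functional. With $N$ labeled inputs among $N'$, the best high confidence rate of such procedures is, up to logarithms,
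$$\max\left\{N^{-\frac r{2r+\beta}},\ (N')^{-r},\ N^{-\frac{2r}{2r+1}}\right\},$$
and the bias corrected network attains it. Splitting the data removes the obstruction. When $2r+\beta<1$, order $\log N/\log\log N$ blocks are necessary and sufficient to recover the minimax rate, up to logarithms, at confidence $1-1/N$.
\end{abstract}

\section{Introduction}

In many regression problems inputs are cheap and labels are expensive, so it is natural to ask how much unlabeled inputs can help. For kernel methods the question matters most when the kernel is too smooth for the target. The regularization parameter must then be very small, and the labeled sample may be too short to estimate the integral operator at that scale. A classical remedy is to append unlabeled inputs with label zero, rescale the true labels, and run the usual algorithm on the enlarged data set \cite{Cap,CY}.

Guo, Shi and Wu \cite{GSW} applied this remedy to the bias corrected version (BCRKN) \cite{Wu} of the regularization kernel network (RKN). Let $r<\frac12$ be the regularity of the target and $\beta$ the exponent of the effective dimension. With $N$ labels they obtained the minimax rate $N^{-r/(2r+\beta)}$, with logarithmic dependence on the confidence level, under two conditions:
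\begin{equation}\label{eq:old}
r+\beta\ge\tfrac12\qquad\text{and}\qquad N'\ge N^{\frac{1+\beta}{2r+\beta}},
\end{equation}
where $N'$ is the total number of inputs. They also recorded as open whether the minimax rate can be reached without unlabeled data, even by RKN.

The first condition in \eqref{eq:old} comes from the lower order term in Bernstein's inequality, and it looks like an artifact of the proof. One might hope to remove it by a finer analysis, further bias correction, a data driven parameter, or clipping. We show that none of these works. All such methods depend on the data only through the empirical least squares functional, and this functional does not contain enough information. We determine the best high confidence rate that can be extracted from it for every $N'$. The first condition in \eqref{eq:old} turns out to be sharp, and the sharp form of the second is $N'\ge N^{1/(2r+\beta)}$, up to logarithms.

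Section \ref{sec:results} states the results and Section \ref{sec:discuss} compares them with earlier work. The proofs occupy Sections \ref{sec:pre}--\ref{sec:distributed}.

\section{Main results}\label{sec:results}

Let $K$ be a Mercer kernel on a compact metric space $\X$ with $K(x,x)\le1$. Let $\H_K$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. For a distribution $\rho$ on $\X\times[-1,1]$, write $\rho_\X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_\X}$, and $f^*(x)=\bE[y\mid x]$. The integral operator $Lf=\int f(x)K_x\,d\rho_\X(x)$ acts on $L^2_{\rho_\X}$, and $L_K$ is its restriction to $\H_K$.

Throughout we fix $0<r<\frac12$ and $0<\beta\le1$. Let $\P(K)$ be the set of distributions that satisfy
\begin{equation}\label{eq:source}
f^*=L^ru^*\quad\text{with}\quad\|u^*\|_\rho\le1
\end{equation}
and
\begin{equation}\label{eq:dim}
\N(\lambda):=\Tr\big((L_K+\lambda I)^{-1}L_K\big)\le\lambda^{-\beta}\quad\text{for all }\lambda>0.
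\end{equation}
These are the assumptions of \cite{GSW} with the constants normalized to one. The letters $c,C,A,N_0$ denote positive constants that depend only on $r$ and $\beta$. The values of $c$ and $C$ may change from line to line.

We observe an independent sample $D=\{(x_i,y_i)\}_{i=1}^N$ from $\rho$ and further independent inputs $x_{N+1},\dots,x_{N'}$ from $\rho_\X$. The padded data set is $D'=\{(x_i,y_i')\}_{i=1}^{N'}$, where $y_i'=\frac{N'}Ny_i$ for $i\le N$ and $y_i'=0$ otherwise. The supervised case is $N'=N$. Put
$$L_{K,D'}f=\frac1{N'}\sum_{i=1}^{N'}f(x_i)K_{x_i},\qquad b_D=\frac1N\sum_{i=1}^Ny_iK_{x_i}.$$
RKN and BCRKN are
$$f_{D',\lambda}=(\lambda I+L_{K,D'})^{-1}b_D,\qquad f^\sharp_{D',\lambda}=f_{D',\lambda}+\lambda(\lambda I+L_{K,D'})^{-1}f_{D',\lambda}.$$

Knowing the functional $f\mapsto\frac1{N'}\sum_i(y_i'-f(x_i))^2$ on $\H_K$ is the same as knowing
$$T(D')=\Big(L_{K,D'},\ b_D,\ \frac1N\sum_{i=1}^Ny_i^2\Big).$$
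We call $\hat f$ a \emph{least squares procedure} if $\hat f(x)=\Psi(T(D'),x)$ for a measurable map $\Psi$. This map may depend on $K,N,N',r,\beta$ and the confidence level, and $\hat f$ need not belong to $\H_K$.

The class contains RKN with any number of bias corrections, all spectral algorithms, kernel conjugate gradient, and least squares with any fixed penalty or constraint. It allows parameter choice by the discrepancy principle or by generalized cross validation, and it allows clipping of the output. It does not contain methods that use individual observations, such as hold-out validation or stochastic gradient descent.

\subsection{Sharp rates for a single data set}

Define
$$\varepsilon(N,N')=\max\left\{N^{-\frac r{2r+\beta}},\ (N')^{-r},\ N^{-\frac{2r}{2r+1}}\right\}.$$

\begin{theorem}\label{thm:upper}
Let $N'\ge N\ge2$ and
$$\lambda=\max\Big\{N^{-\frac1{2r+\beta}},\ \frac{\log N'}{N'},\ N^{-\frac2{2r+1}}\Big\}.$$
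For every $K$, every $\rho\in\P(K)$ and every $0<\delta<1$, with confidence at least $1-\delta$,
$$\|f^\sharp_{D',\lambda}-f^*\|_\rho\le C\lambda^r\Big(\log\frac8\delta\Big)^2.$$
Moreover $\lambda^r\le C(\log N)^r\varepsilon(N,N')$.
\end{theorem}

Our main result is the converse. Let $K_N(x,x')=\langle x,x'\rangle$ be the linear kernel on the unit ball of $\RR^N$.

\begin{theorem}\label{thm:lower}
Let $N'\ge N\ge N_0$. For every least squares procedure $\hat f$ there is $\rho\in\P(K_N)$ such that
$$\Pr\big[\|\hat f-f^*\|_\rho\ge c\,\varepsilon(N,N')\big]\ge N^{-A}.$$
\end{theorem}

The constants do not depend on $N'$. To compare with \eqref{eq:old}, take $N'=\lceil N^a\rceil$ with $a\ge1$. Call an exponent $\alpha$ \emph{attainable} if there are constants $B,\ell$ such that, for all $K$, $N\ge2$ and $0<\delta<1$, some least squares procedure satisfies
$$\|\hat f-f^*\|_\rho\le BN^{-\alpha}\big(\log(N/\delta)\big)^\ell$$
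with confidence at least $1-\delta$ for every $\rho\in\P(K)$.

\begin{corollary}\label{cor}
An exponent $\alpha$ is attainable if and only if
$$\alpha\le r\min\Big\{\frac1{2r+\beta},\ a,\ \frac2{2r+1}\Big\}.$$
In particular, the minimax exponent $\frac r{2r+\beta}$ is attainable if and only if $r+\beta\ge\frac12$ and $a\ge\frac1{2r+\beta}$.
\end{corollary}

There are thus three regimes.
\begin{itemize}
\item If $2r+\beta\ge1$, no unlabeled data are needed.
\item If $2r+\beta<1$ and $r+\beta\ge\frac12$, about $N^{1/(2r+\beta)}$ inputs are necessary and sufficient.
\item If $r+\beta<\frac12$, no amount of unlabeled data gives the minimax rate. The rate stops improving at $N'=N^{2/(2r+1)}$.
\end{itemize}
For example, when $r=\beta=\frac16$ the minimax exponent is $\frac13$. The best attainable exponent is $\frac16$ without unlabeled data. It rises to $\frac14$ at $N'=N^{3/2}$ and stays there.

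\subsection{Distributed regression}

The obstruction lies in the functional and not in the regression problem, and it disappears when the data are split. Let a labeled sample of size $N$ be divided into blocks $D_1,\dots,D_m$ of equal size $n=N/m$, with no unlabeled data. A \emph{distributed least squares procedure} has the form $\hat f(x)=\Psi(T(D_1),\dots,T(D_m),x)$. The averaged BCRKN of \cite{GSW} is an example.

\begin{theorem}\label{thm:dist}
Let $0<\delta<\frac17$ and $\gamma=\frac{\beta(1-2r)}{2(2r+\beta)}$.
\begin{enumerate}
\item[(i)] Suppose $2r+\beta\le1$, $N\ge N_0$ and $m\le N^r$. For every distributed least squares procedure there is $\rho\in\P(K_N)$ such that, with probability greater than $\delta$,
$$\|\hat f-f^*\|_\rho\ge\frac c{\sqrt{\log N}}\min\Big\{n^{-r},\ N^{-\frac r{2r+\beta}}\delta^{-\gamma/m}\Big\}.$$
\item[(ii)] Let $\hat f$ be the pointwise median of the local RKN estimators with $\lambda=n^{-1/(2r+\beta)}$, each clipped to $[-1,1]$. For every $K$ and $\rho\in\P(K)$, with confidence at least $1-\delta$,
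$$\|\hat f-f^*\|_\rho\le9m\,N^{-\frac r{2r+\beta}}\delta^{-1/m}.$$
\end{enumerate}
\end{theorem}

Distributed learning theory usually bounds the number of machines from above. Here it is bounded from below. Suppose $2r+\beta<1$ and $\delta=1/N$. By (i), the minimax rate up to a power of $\log N$ requires $m$ to be at least of order $\log N/\log\log N$, however the local functionals are combined. By (ii), this order is enough.

\section{Relations to existing work and discussions}\label{sec:discuss}

The minimax rate $N^{-r/(2r+\beta)}$ is classical; see \cite{CD} for $r\ge\frac12$. Padding with zeros was analyzed for spectral algorithms in \cite{Cap,CY} and for distributed RKN in \cite{CLZ}. Both conditions in \eqref{eq:old} appear in \cite[Theorem 2.4]{GSW} and, earlier, for kernel conjugate gradient in \cite[Theorem 2.3]{BK}. These are all upper bounds. We know of no earlier result showing that $r+\beta\ge\frac12$ is necessary for any of these methods. Theorem \ref{thm:upper} uses standard tools. It lowers the sufficient number of inputs in \eqref{eq:old} to order $N^{1/(2r+\beta)}\log N$.

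Without unlabeled data, the rate $N^{-r/(1+\beta)}$ of \cite{GSW} has been improved to $N^{-r/\max\{1,2r+\beta\}}$, up to logarithms, for general spectral algorithms \cite{LRRC,LC}. Capacity independent bounds for BCRKN are given in \cite{SW}. When $2r+\beta<1$, faster high confidence rates for such algorithms were obtained under an additional $L^\infty$ embedding condition \cite{SHS,PRB,FS}. Theorem \ref{thm:lower} with $N'=N$ shows that some additional condition is unavoidable. It thus answers the question of \cite{GSW} negatively for bounds that are logarithmic in $1/\delta$.

The situation in expectation is different. A randomized and clipped RKN is minimax optimal in expectation for all $r<\frac12$ \cite{JCO}, and our lower bounds are consistent with this. Part (ii) of Theorem \ref{thm:dist} is included only for comparison. It combines the leave-one-out argument of \cite[Theorem 1]{MVZ} with the usual median device (see, e.g., \cite{HS}).

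The closest lower bounds concern distribution-free linear regression. There, rare inputs of high leverage are used to defeat estimators with linear output \cite{Sha} and constrained least squares \cite{VZ}. They are also used to show that truncated least squares and the Forster--Warmuth estimator fail in deviation for a misspecified linear model \cite{MVZ}. We borrow the idea of rare inputs from these works. Our new step is to make those inputs undetectable from $T$. This yields a bound for every function of $T$, with arbitrary output, under \eqref{eq:source} and \eqref{eq:dim}. One of the two constructions uses the rotation argument behind Bartlett's decomposition of a Wishart matrix \cite{Bar}.

Our lower bounds are worst case bounds, so the bad distribution depends on $N$. This matches the upper bounds of \cite{GSW}, whose constants are uniform over $K$ and $\P(K)$. The kernel need not depend on $N$. Take the linear kernel on the compact set $\{x\in\ell^2:\sum_{j\ge1}x_j^2\log(j+2)\le1\}$. With $s^2=1/\log(N+2)$, the map $(x,y)\mapsto(sx,s^{2r}y)$ carries $\P(K_N)$ into the class of this one kernel, and it multiplies errors by $s^{2r}$. So the lower bounds hold for a fixed kernel at the cost of a factor $(\log N)^r$.

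We do not determine the sharp logarithmic factors, the smallest $A$ in Theorem \ref{thm:lower}, or the exact power of $\delta$ in Theorem \ref{thm:dist}.

\section{Preliminary lemmas}\label{sec:pre}

The first lemma collects known inequalities. Part (i) follows from \cite[Lemma 3.6]{RCR}, part (ii) is \cite[Lemma 4.1]{GSW}, and part (iii) is Bernstein's inequality.

\begin{lemma}\label{lem:conc}
Let $z_i=(x_i,y_i)$, $i\le n$, be independent draws from $\rho$, with $n\ge2$ and empirical operator $L_{K,n}$. Let $\lambda>0$ and $0<\delta\le\frac14$. Each of the following holds with confidence at least $1-\delta$, with an absolute constant $C$.
\begin{enumerate}
\item[(i)] $L_K\preceq2L_{K,n}+Cn^{-1}\log(n/\delta)\,I$.
\item[(ii)] For a given function $g$ with $|g|\le1$,
$$\Big\|(\lambda I+L_K)^{-\frac12}\Big(\frac1n\sum_ig(z_i)K_{x_i}-\bE[g(z)K_x]\Big)\Big\|_K\le C\Big(\frac1{n\sqrt\lambda}+\sqrt{\frac{\N(\lambda)}n}\Big)\log\frac2\delta.$$
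\item[(iii)] For a given function $W$ with $0\le W\le B$, $\ \frac1n\sum_iW(z_i)\le2\bE W+CBn^{-1}\log\frac2\delta$.
\end{enumerate}
\end{lemma}

Let $(\tau_i,\psi_i)$ be the eigenpairs of $L$, and let $f_\lambda^{tr}\in\H_K$ be the projection of $f^*$ onto the span of $\{\psi_i:\tau_i\ge\lambda\}$. Expanding \eqref{eq:source} in this basis gives the standard bounds
\begin{equation}\label{eq:tr}
\|f_\lambda^{tr}-f^*\|_\rho\le\lambda^r,\qquad\|f_\lambda^{tr}\|_K\le\lambda^{r-\frac12}.
\end{equation}

For $K_N$, the nonzero $\tau_i$ are the nonzero eigenvalues of $\Sigma=\bE[xx^\top]$, and the function $\langle w,\cdot\rangle$ has $\H_K$-norm $|w|$. We verify membership in $\P(K_N)$ by the next lemma.

\begin{lemma}\label{lem:member}
If $\sum_i\tau_i^\beta\le1$, then \eqref{eq:dim} holds. Every $g\in\H_K$ can be written as $g=L^ru$ with $\|u\|_\rho\le\|g\|_\rho^{1-2r}\|g\|_K^{2r}$.
\end{lemma}

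\begin{proof}
The first claim follows from $\tau/(\tau+\lambda)\le(\tau/\lambda)^\beta$. For the second, write $g=\sum_{\tau_i>0}g_i\psi_i$ in $L^2_{\rho_\X}$, where $\sum g_i^2/\tau_i\le\|g\|_K^2$. H\"older's inequality gives $\sum g_i^2\tau_i^{-2r}\le(\sum g_i^2)^{1-2r}(\sum g_i^2/\tau_i)^{2r}$.
\end{proof}

We also need the classical minimax bound in our setting.

\begin{lemma}\label{lem:minimax}
For every estimator based on $N$ labeled and any number of unlabeled observations, there is $\rho\in\P(K_N)$ under which $\|\hat f-f^*\|_\rho\ge cN^{-r/(2r+\beta)}$ with probability at least $\frac17$.
\end{lemma}

\begin{proof}
Let $d=\lceil N^{\beta/(2r+\beta)}\rceil$ and $\eta=\frac14d^{-r/\beta}$. Let $x$ be uniform on the points $d^{(1-1/\beta)/2}e_j$, $j\le d$. At the $j$th point let $y=\pm1$ have mean $\sigma_j\eta$, where the $\sigma_j$ are independent fair signs. There are $d$ nonzero eigenvalues, all equal to $d^{-1/\beta}$, so $\rho\in\P(K_N)$.

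Changing one sign changes the law of the data by a Kullback--Leibler divergence of at most $3N\eta^2/d\le\frac3{16}$. Hence the sign of $\hat f$ at each point is wrong with probability at least $\frac14$. With probability at least $\frac17$, at least $d/8$ signs are then wrong, and in that case $\|\hat f-f^*\|_\rho^2\ge\eta^2/8$.
\end{proof}

\section{Error analysis of BCRKN}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $R=\lambda I+L_{K,D'}$, $g=f_\lambda^{tr}$ and $t=\log\frac8\delta$. For $f\in\H_K$ define
$$J(f)=\Big(\frac1{N'}\sum_{i\le N'}(f(x_i)-f^*(x_i))^2+\lambda\|f\|_K^2\Big)^{1/2}.$$
The triangle inequality gives
$$J(f+h)\le J(f)+\|R^{1/2}h\|_K,\qquad\|R^{1/2}(f-g)\|_K\le J(f)+J(g).$$
The minimizer of $J$ is $R^{-1}b^*$, where $b^*=\frac1{N'}\sum_{i\le N'}f^*(x_i)K_{x_i}$. Therefore
$$J(f_{D',\lambda})\le J(g)+\|R^{-1/2}(b_D-b^*)\|_K.$$
The correction term satisfies $\|R^{1/2}\lambda R^{-1}f_{D',\lambda}\|_K\le\sqrt\lambda\|f_{D',\lambda}\|_K\le J(f_{D',\lambda})$. Hence $J(f^\sharp_{D',\lambda})\le2J(f_{D',\lambda})$, and
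\begin{equation}\label{eq:det}
\|R^{1/2}(f^\sharp_{D',\lambda}-g)\|_K\le3J(g)+2\|R^{-1/2}(b_D-b^*)\|_K.
\end{equation}

We now apply Lemma \ref{lem:conc} four times, each at level $\delta/4$. Since $N'\lambda\ge\log N'$, part (i) gives
\begin{equation}\label{eq:order}
\lambda I+L_K\preceq Ct\,R.
\end{equation}
By \eqref{eq:tr} we have $(g-f^*)^2\le4\lambda^{2r-1}$ pointwise, so part (iii) gives
$$J(g)^2\le3\lambda^{2r}+Ct\lambda^{2r-1}/N'\le Ct\lambda^{2r}.$$
Both $b_D$ and $b^*$ have mean $Lf^*$. Two applications of part (ii) give
$$\|(\lambda I+L_K)^{-1/2}(b_D-b^*)\|_K\le Ct\Big(\frac1{N\sqrt\lambda}+\frac1{\sqrt{N\lambda^\beta}}\Big)\le Ct\lambda^r,$$
where the last step uses $\lambda\ge N^{-2/(2r+1)}$ and $\lambda\ge N^{-1/(2r+\beta)}$.

By \eqref{eq:order}, the right side of \eqref{eq:det} is at most $Ct^{3/2}\lambda^r$. Using \eqref{eq:order} once more,
$$\|f^\sharp_{D',\lambda}-g\|_\rho=\|L_K^{1/2}(f^\sharp_{D',\lambda}-g)\|_K\le Ct^2\lambda^r.$$
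Together with \eqref{eq:tr} this proves the error bound. For the last assertion, note that $\log N'\le3\log N$ if $N'\le N^3$, and that $(\log N')/N'\le CN^{-2}$ otherwise.
\end{proof}

\section{The lower bound with many unlabeled inputs}

One distant input with a noisy label contributes as much to $b_D$ as many nearby inputs that carry a real signal. The labeled inputs alone would tell the two cases apart, but they cannot be recovered from $L_{K,D'}$. A one dimensional example suffices.

\begin{proposition}\label{prop:many}
Let $N\ge N_0$ and $N'\ge N^{2/(2r+1)}$. For every least squares procedure there is $\rho\in\P(K_N)$ such that
$$\Pr\big[\|\hat f-f^*\|_\rho\ge cN^{-\frac{2r}{2r+1}}\big]\ge cN^{-2}.$$
\end{proposition}

\begin{proof}
All inputs lie on the first coordinate axis, which we identify with $\RR$. Let $k=\lfloor\frac1{10}N^{1/(2r+1)}\rfloor$ and $p=1/(100k^2)$. For large $N$ we have
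$$\sqrt N\le k\le N/100,\qquad k^2\le N'/100,\qquad\frac1{100N}\le Np\le\frac1{100}.$$
For $\sigma\in\{0,1\}$ and $w\in[\frac12,1]$, define $\rho_{\sigma,w}$ by first drawing a type and then drawing $(x,y)$ as in the table. The signs are fair.
\begin{center}
\begin{tabular}{c|c|c|c}
type&probability&$\sigma=1$&$\sigma=0$\\\hline
I&$k/N$&$(1/k,1)$&$(0,\pm1)$\\
II&$p$&$(0,0)$&$(1,\pm1)$\\
III&$1-k/N-p$&\multicolumn{2}{c}{$(1/k,0)$ with probability $w$, otherwise $(0,0)$}
\end{tabular}
\end{center}

The point $1/k$ has mass at least $\frac13$ in both cases. There is one nonzero eigenvalue and it is at most one, so \eqref{eq:dim} holds. For $\sigma=0$ we have $f^*=0$. For $\sigma=1$ we have $f^*(x)=k\eta x$ on the support $\{0,1/k\}$, where $k/N\le\eta\le3k/N$. Lemma \ref{lem:member} then gives $\|u^*\|_\rho\le\eta k^{2r}\le3k^{2r+1}/N\le1$. So every $\rho_{\sigma,w}$ belongs to $\P(K_N)$.

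Draw $w$ uniformly from $[\frac12,1]$, and let $P_\sigma$ be the resulting law of the sample. The statistic $T(D')$ is equivalent to
$$\Big(S,\ \sum_{i\le N}y_ix_i,\ \sum_{i\le N}y_i^2\Big),\qquad S=k^2\sum_{i\le N'}x_i^2.$$
We show that its laws under $P_0$ and $P_1$ overlap.

Let $\Omega_1$ be the event that the labeled sample has exactly $k$ observations of type I and none of type II. Let $\Omega_0$ be the event that it has exactly $k-1$ of type I and exactly one of type II, the latter with label $+1$. Under $P_\sigma$, on $\Omega_\sigma$, the last two entries of the statistic equal $(1,k)$. Since $k$ is a mode of the binomial law with parameters $N$ and $k/N$,
$$P_1(\Omega_1)\ge\frac{1-Np}{N+1},\qquad P_0(\Omega_0)=\frac{Np}2P_1(\Omega_1).$$
Both probabilities are at least $cN^{-2}$.

Let $n_{\rm I},n_{\rm II},n_{\rm III}$ count the types among all $N'$ observations, and let $F=\{n_{\rm I}+k^2n_{\rm II}\le N'/8\}$. Given $\Omega_\sigma$, the mean of $n_{\rm I}+k^2n_{\rm II}$ is at most
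$$k+k^2+N'\Big(\frac kN+\frac1{100}\Big)\le\frac{N'}{25}.$$
Markov's inequality gives $P_\sigma(F\mid\Omega_\sigma)\ge\frac12$.

Now condition on the types and signs, on $\Omega_\sigma\cap F$. Then $S=V+s_0$, where $V$ is binomial with parameters $n_{\rm III}$ and $w$, and $s_0$ is $n_{\rm I}$ or $k^2n_{\rm II}$. In either case $s_0\le N'/8$ and $n_{\rm III}\ge7N'/8$. For an integer $s\in[5N'/8,7N'/8]$, the number $j=s-s_0$ therefore lies in $[n_{\rm III}/2,n_{\rm III}]$. The conditional probability that $S=s$ is
$$2\int_{1/2}^1\binom{n_{\rm III}}jw^j(1-w)^{n_{\rm III}-j}dw\ge\int_0^1\binom{n_{\rm III}}jw^j(1-w)^{n_{\rm III}-j}dw=\frac1{n_{\rm III}+1}.$$
So there are at least $N'/5$ values $(s,1,k)$ of the statistic, each of which has probability at least $cN^{-2}/N'$ under both $P_0$ and $P_1$.

At each such value the procedure outputs one number $\hat f(1/k)$. If it is at least $k/(2N)$, then $\|\hat f-f^*\|_\rho\ge k/(4N)$ for $\sigma=0$. Otherwise the same inequality holds for $\sigma=1$. Summing over the values gives
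$$\sum_{\sigma\in\{0,1\}}P_\sigma\big[\|\hat f-f^*\|_\rho\ge k/(4N)\big]\ge cN^{-2}.$$
The claim follows for some $\sigma$ and $w$.
\end{proof}

\section{The lower bound with few unlabeled inputs}

Suppose $n$ Gaussian inputs lie in a hyperplane, except that one is displaced by about $\sqrt n$ in the normal direction. Their Gram matrix can have exactly the law of the Gram matrix of $n$ Gaussian inputs that fill the space. We use this to hide the hyperplane on which the target is simple.

The result is stated for several blocks, so that it also serves for Theorem \ref{thm:dist}. Split a sample of size $N'$ into nonempty blocks of sizes $n_1,\dots,n_m$, where either $m\le2$ or all sizes are equal. Each block is fully labeled or fully unlabeled, and there are $N$ labels in total. The \emph{Gram matrix} of a block is $\sum_i(x_i,y_i)(x_i,y_i)^\top$ if it is labeled and $\sum_ix_ix_i^\top$ if it is not. Let $\mathbf T$ be the list of these matrices and $n=\max_jn_j$.

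\begin{proposition}\label{prop:few}
Let $N\ge N_0$, $N'\le N^2$ and $n\ge\sqrt N$. Let $d$ be an integer with $16\le d\le\min\{n,N\}-2$, let $0<q\le\frac12$, and put $\nu=\min\{1/n,d^{-1/\beta}\}$. For every estimator $\hat f(x)=\Psi(\mathbf T,x)$ there is $\rho\in\P(K_N)$ such that
$$\Pr\left[\|\hat f-f^*\|_\rho\ge c\min\Big\{n^{-r},\ \nu^rq^{r-\frac12},\ \sqrt{\frac d{N\log N}}\Big\}\right]\ge c\prod_{j=1}^m\frac{qn_j}{4n}.$$
\end{proposition}

\begin{proof}
Put $c_1=\min\{\frac18,3^{-1/\beta}\}$ and $c_2=\min\{\frac1{32},\frac14c_1^r\}$. Let $\vartheta$ be $c_2$ times the minimum in the statement. All $o(1)$ terms below are as $N\to\infty$, uniformly in the other parameters.

\medskip\noindent\emph{Step 1: the distributions.}
We work in $\RR^2\times\RR^d\subset\RR^N$. For $\sigma\in\{\pm1\}$ and a unit vector $v\in\RR^d$, let
$$\theta=\vartheta(0,1,v),\qquad\omega=\tfrac1{\sqrt3}(\sigma,1,-v).$$
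Then $|\omega|=1$ and $\theta\perp\omega$. Draw three independent variables:
\begin{itemize}
\item a vector $G\sim\mathsf N(0,I-\omega\omega^\top)$;
\item a noise $\epsilon\sim\mathsf N(0,\varsigma^2)$, with $\varsigma^2=1/(32\log N)$;
\item a displacement $h$, which is zero with probability $1-q/n$. Otherwise choose an index $\iota$ uniformly from $\{1,\dots,m\}$ and let $h$ have the $\chi$ law with $n_\iota$ degrees of freedom.
\end{itemize}
Truncate them as follows:
$$\bar G=G\,\mathbf 1\{|G|^2\le4n,\ |\langle\theta,G\rangle|\le\tfrac12\},\quad\bar\epsilon=\epsilon\,\mathbf 1\{|\epsilon|\le\tfrac12\},\quad\bar h=h\,\mathbf 1\{h^2\le4n\}.$$
Let $\rho_{\sigma,v}$ be the law of $(x,y)$, where
$$\xi=\bar G+\bar h\omega,\qquad x=\Lambda\xi,\qquad y=\langle\theta,\xi\rangle+\bar\epsilon,\qquad\Lambda^2=c_1\operatorname{diag}(1/n,1/n,\nu I_d).$$

We check that $\rho_{\sigma,v}\in\P(K_N)$. We have $|x|^2\le8c_1\le1$, and $|y|\le1$ because $\langle\theta,\xi\rangle=\langle\theta,\bar G\rangle$. By symmetry $\bar G$ and $\bar\epsilon$ are centered, and $\bE\bar h^2\le q$. Hence $\bE[\xi\xi^\top]\preceq I$ and $\Sigma\preceq\Lambda^2$. It follows that $\sum\tau_i^\beta\le3c_1^\beta\le1$, which gives \eqref{eq:dim}.

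Since $\theta=\vartheta(\sigma,2,0)-\sqrt3\vartheta\omega$, the regression function is $f^*=\langle\theta,\xi\rangle=g_1-g_2$, where
$$g_1=\vartheta(\sigma\xi_1+2\xi_2),\qquad g_2=\sqrt3\,\vartheta\langle\omega,\xi\rangle=\sqrt3\,\vartheta\bar h.$$
Both are linear in $x$, and
$$\|g_1\|_\rho\le\sqrt5\,\vartheta,\quad\|g_1\|_K\le\vartheta\sqrt{\frac{5n}{c_1}},\quad\|g_2\|_\rho\le\vartheta\sqrt{3q},\quad\|g_2\|_K\le\vartheta\sqrt{\frac3{c_1\nu}}.$$
Applying Lemma \ref{lem:member} to each of them,
$$\|u^*\|_\rho\le c_1^{-r}\vartheta\big(\sqrt5\,n^r+\sqrt3\,q^{\frac12-r}\nu^{-r}\big)\le4c_2c_1^{-r}\le1.$$

\medskip\noindent\emph{Step 2: the Gram matrices do not depend on $\sigma$.}
Let $\Omega$ be the event that every block $j$ contains exactly one observation with $h\ne0$, and that this observation has $n_\iota=n_j$. Its probability does not depend on $(\sigma,v)$. By the assumption on the block sizes,
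\begin{equation}\label{eq:Omega}
\Pr[\Omega]\ge\prod_jn_j\cdot\frac qn\cdot\frac12\cdot\Big(1-\frac qn\Big)^{n_j-1}\ge\prod_j\frac{qn_j}{4n}.
\end{equation}
Given $\Omega$, each observation is altered by truncation with probability at most
$$2e^{-n/2}+2e^{-1/(16\vartheta^2)}+2N^{-4}.$$
As $n\ge\sqrt N$, $\vartheta^2\le N^{-r}$ and $N'\le N^2$, no observation is altered with conditional probability $1-o(1)$.

Consider block $j$ given $\Omega$, without truncation. Let $Z$ be the matrix with rows $(G_i,\langle\theta,G_i\rangle+\epsilon_i)$, and let $\mathbf h=(h_i)\in\RR^{n_j}$. The rows of $Z$ are independent centered Gaussian vectors with a common law, and they are independent of $\mathbf h$. The Gram matrix of the block is a function of $(Z^\top Z,Z^\top\mathbf h,|\mathbf h|^2)$.

The law of $Z$ is invariant under left multiplication by an orthogonal matrix. So the conditional law of this triple given $\mathbf h$ depends only on $|\mathbf h|$. But $|\mathbf h|$ has the $\chi$ law with $n_j$ degrees of freedom. We may therefore replace $\mathbf h$ by a standard Gaussian vector without changing the law of the Gram matrix. After this replacement the observations are independent and follow
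\begin{equation}\label{eq:gauss}
\xi\sim\mathsf N(0,I_{d+2}),\qquad x=\Lambda\xi,\qquad y=\langle\theta,\xi\rangle+\epsilon.
\end{equation}

Let $Q_v$ be the law of $\mathbf T$ under \eqref{eq:gauss}. It does not depend on $\sigma$. The blocks are independent given $\Omega$, so the law of $\mathbf T$ given $\Omega$ is within $o(1)$ of $Q_v$ in total variation. Only the $N$ labels carry information on $v$ in \eqref{eq:gauss}, so
\begin{equation}\label{eq:KL}
\mathrm{KL}(Q_v,Q_{v'})\le\frac{N\vartheta^2|v-v'|^2}{2\varsigma^2}\le16c_2^2\,d\,|v-v'|^2.
\end{equation}

\medskip\noindent\emph{Step 3: a test input does not reveal $\sigma$.}
The estimator may use the point at which it is evaluated, and that point carries information on $\omega$. We must show that this information is not enough.

Let $\sigma$ be a fair sign and let $v$ be uniform on the unit sphere, independently. Given these, draw $\mathbf T\sim Q_v$ and an independent $G_0=(z_1,z_2,\zeta)\sim\mathsf N(0,I-\omega\omega^\top)$. Since $G_0\perp\omega$,
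\begin{equation}\label{eq:plane}
\langle v,\zeta\rangle=\sigma z_1+z_2,\qquad\langle\theta,G_0\rangle=\vartheta(\sigma z_1+2z_2).
\end{equation}
Let $U=\{\frac12\le|z_1|\le1,\ |z_2|\le1,\ |\zeta|^2\ge d/2\}$. We claim that there is an absolute constant $c_3>0$ such that every test $\phi(\mathbf T,G_0)\in\{\pm1\}$ satisfies
\begin{equation}\label{eq:test}
\Pr[\phi\ne\sigma,\ G_0\in U]\ge c_3.
\end{equation}

First consider the law of $G_0$ given $\sigma$. The pair $(z_1,z_2)$ is centered Gaussian with covariance $I-\frac13(\sigma,1)^\top(\sigma,1)$, whose eigenvalues are $1$ and $\frac13$. Call its density $\varphi_\sigma$. The component of $\zeta$ orthogonal to $v$ is an independent standard Gaussian vector in $v^\perp$. Thus $(z_1,z_2,|\zeta|^2)$ has density
$$\varphi_\sigma(z_1,z_2)\,\psi\big(|\zeta|^2-(\sigma z_1+z_2)^2\big),$$
where $\psi$ is the $\chi^2_{d-1}$ density. The direction of $\zeta$ is uniform and independent of this triple.

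On $U$ we have $(\sigma z_1+z_2)^2\le4$, so the argument of $\psi$ is at least $d/4$. In that range $|(\log\psi)'(s)|=|\frac{d-3}{2s}-\frac12|\le\frac32$. The densities $p_+$ and $p_-$ of $G_0$ given $\sigma=\pm1$ are therefore within an absolute factor of each other on $U$. Also $\Pr[G_0\in U\mid\sigma]$ is bounded below by an absolute constant, since $d\ge16$. Hence $\int_U\min\{p_+,p_-\}\ge4c_3$ for an absolute $c_3>0$.

Next fix a value of $G_0$ in $U$. By \eqref{eq:plane} and invariance under rotations that fix $\zeta$, the conditional law of $v$ given $\sigma$ and $G_0$ is that of
$$v_\sigma=\alpha_\sigma\frac\zeta{|\zeta|}+\sqrt{1-\alpha_\sigma^2}\;w,\qquad\alpha_\sigma=\frac{\sigma z_1+z_2}{|\zeta|},$$
where $w$ is uniform on the unit sphere of $\zeta^\perp$. Use the same $w$ for both signs. Since $\alpha_\pm^2\le8/d\le\frac12$,
$$|v_+-v_-|^2\le2(\alpha_+-\alpha_-)^2\le16/d.$$
By \eqref{eq:KL}, $\mathrm{KL}(Q_{v_+},Q_{v_-})\le256c_2^2\le\frac14$. By Pinsker's inequality and averaging over $w$, the two conditional laws of $\mathbf T$ given $G_0$ are within $\frac12$ in total variation. The two conditional error probabilities of $\phi$ thus sum to at least $\frac12$. Integrating against $\frac12\min\{p_+,p_-\}$ over $U$ proves \eqref{eq:test}.

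\medskip\noindent\emph{Step 4: conclusion.}
Extend $\hat f$ by zero outside the unit ball, and let $\phi$ be the sign of $z_1\big(\hat f(\Lambda G_0)-2\vartheta z_2\big)$, with ties broken arbitrarily. If $\phi\ne\sigma$ and $G_0\in U$, then \eqref{eq:plane} gives
$$|\hat f(\Lambda G_0)-\langle\theta,G_0\rangle|\ge\vartheta|z_1|\ge\vartheta/2.$$

Now return to the actual sample from $\rho_{\sigma,v}$, with $(\sigma,v)$ random as in Step 3. Put $Y=\rho_\X\{x:|\hat f(x)-f^*(x)|\ge\vartheta/2\}$. A fresh input equals $\Lambda G$ except with probability $q/n+o(1)=o(1)$. So Step 2 and \eqref{eq:test} give $\bE[Y\mid\Omega]\ge c_3-o(1)\ge c_3/2$.

Since $Y\le1$, we get $\Pr[Y\ge c_3/4\mid\Omega]\ge c_3/4$. On this event $\|\hat f-f^*\|_\rho\ge\sqrt{c_3}\,\vartheta/4$. Multiplying by \eqref{eq:Omega} proves the proposition on average over $(\sigma,v)$, and hence for some $(\sigma,v)$.
\end{proof}

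\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:minimax} covers the case in which the first term of $\varepsilon(N,N')$ is the largest. If $N'\ge N^{2/(2r+1)}$, the third term dominates the second, and Proposition \ref{prop:many} gives the third term.

Suppose then that $N'<N^{2/(2r+1)}$, so that the second term dominates the third. Take the labeled observations as one block and the unlabeled ones, if there are any, as another. Then $T(D')$ is a function of $\mathbf T$, and $N\le n\le N'\le N^2$. Apply Proposition \ref{prop:few} with
$$d=N-2,\qquad q=\tfrac12(n\nu)^{\frac{2r}{1-2r}}.$$
We have $\nu^rq^{r-1/2}\ge n^{-r}$, and $\sqrt{d/(N\log N)}\ge n^{-r}$ for large $N$. So the error is at least $c(N')^{-r}$ with probability at least $c\,(q/(4N^2))^2$. Finally $\nu\ge N^{-2/\beta}$, so $q\ge\frac12N^{-4r/(\beta(1-2r))}$, and the probability is at least $N^{-A}$.
\end{proof}

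\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency follows from Theorem \ref{thm:upper}. Necessity follows from Theorem \ref{thm:lower} on taking $\delta=\frac12N^{-A}$ and letting $N\to\infty$. The inequality $\frac1{2r+\beta}\le\frac2{2r+1}$ is equivalent to $r+\beta\ge\frac12$.
\end{proof}

\section{Error analysis for distributed regression}\label{sec:distributed}

\begin{proof}[Proof of Theorem \ref{thm:dist} (i)]
For $0<q\le\frac12$ put
$$\nu_q=\Big(\frac{q^{1-2r}}N\Big)^{\frac1{2r+\beta}},\qquad V=\min\Big\{n^{-r},\ N^{-\frac r{2r+\beta}}q^{-\gamma}\Big\},\qquad d=\lfloor NV^2\rfloor.$$
A direct computation gives
$$\nu_q^rq^{r-\frac12}=(N\nu_q^\beta)^{-\frac12}=N^{-\frac r{2r+\beta}}q^{-\gamma}.$$
Thus $d\le\nu_q^{-\beta}$. Since $2r+\beta\le1$, also $\nu_q\le1/N\le1/n$. Hence $\nu\ge\nu_q$ in Proposition \ref{prop:few}.

We check the remaining hypotheses for large $N$. From $V\ge N^{-r/(2r+\beta)}$ we get $d\ge16$. From $m\le N^r$ we get $n\ge\sqrt N$ and $d\le Nn^{-2r}\le nN^{-r(1-2r)}\le n-2$. The proposition therefore gives an error of at least $cV/\sqrt{\log N}$ with probability at least $c_4(q/4)^m$, for a constant $0<c_4\le1$.

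Let $q=4(2\delta/c_4)^{1/m}$. If $q\le\frac12$, this probability is at least $2\delta$, and $q\le(8/c_4)\delta^{1/m}$ gives the claim. If $q>\frac12$, then $\delta^{-1/m}\le16/c_4$, and the claim follows from Lemma \ref{lem:minimax}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist} (ii)]
Let $\pi$ denote clipping to $[-1,1]$. We first bound the mean error on one block, following \cite{MVZ}. Take $n+1$ observations, and let $\tilde f$ minimize $\sum_{i\le n+1}(y_i-f(x_i))^2+n\lambda\|f\|_K^2$. Let $f^{(i)}$ be the minimizer with observation $i$ removed, which is RKN on $n$ observations. If $H$ is the hat matrix of $\tilde f$, then
$$y_i-\tilde f(x_i)=(1-H_{ii})(y_i-f^{(i)}(x_i)).$$
The residual $e_i=y_i-\pi f^{(i)}(x_i)$ satisfies $|e_i|\le\min\{2,|y_i-f^{(i)}(x_i)|\}$. Therefore
$$e_i^2\le(1-H_{ii})^2e_i^2+2H_{ii}e_i^2\le(y_i-\tilde f(x_i))^2+8H_{ii}.$$
By concavity of the trace function in \eqref{eq:dim} and Jensen's inequality, $\bE\Tr H\le\N(\lambda/2)\le2\lambda^{-\beta}$. Average over $i$, compare $\tilde f$ with $f_\lambda^{tr}$, and take expectations. With \eqref{eq:tr} this gives
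$$\bE\|\pi f_{D_j,\lambda}-f^*\|_\rho^2\le2\lambda^{2r}+\frac{16\lambda^{-\beta}}n=18\,n^{-\frac{2r}{2r+\beta}}.$$

Call block $j$ good if its squared error is at most $72\,n^{-2r/(2r+\beta)}\delta^{-2/m}$. By Markov's inequality, each block fails to be good with probability at most $\frac14\delta^{2/m}$. At least half of the blocks fail with probability at most $2^m(\frac14\delta^{2/m})^{m/2}=\delta$.

Outside this event, at every $x$ the median lies between the values of two good estimators. Its squared error at $x$ is then at most the sum of the squared errors of the good estimators. Integrating,
$$\|\hat f-f^*\|_\rho^2\le72\,m\,n^{-\frac{2r}{2r+\beta}}\delta^{-2/m}\le72\,m^2N^{-\frac{2r}{2r+\beta}}\delta^{-2/m}.\qedhere$$
\end{proof}

\end{document}
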